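# When Does Model Reuse Accumulate Knowledge? A Sharp Threshold at One Nat per Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model reuse handles concept drift by weighting past models according to their fit to the current data, and training a new model that is regularized toward their weighted average. The new model then joins the pool. We analyze this feedback loop and find a phase transition. Let $\theta$ bound the amount by which one update raises the logarithm of a model's weight. For smooth convex losses, a pool without eviction and *every* data stream, $n$ updates travel at most $1+\ln n/(1-\theta)$ step lengths if $\theta<1$. If $\theta>1$, they travel at most $\zeta n+O(\ln n)$ step lengths, where $\zeta=1-e^{-\theta\zeta}$. Both leading constants are attained. For a fixed concept we derive the learning curve, with or without eviction. It stalls at an explicit risk level that a learner keeping only one model passes without delay. A small change to the initial weights removes the stall.

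## 1 Introduction

Streaming data often arrive in epochs that are too short to train a good model from scratch. A learner must therefore carry knowledge from one epoch to the next, even though the distribution may change in between. The CONDOR approach of Zhao, Cai and Zhou [2018] does this with a pool of models. In each epoch it assigns exponential weights to the pool, fits a new model by regularizing toward the weighted average, and adds that model to the pool.

Its guarantees are relative to the pool. The generalization bound is small if the weighted average is already good, and the regret is measured against the best stored model. However, the stored models are themselves outputs of the algorithm. This leaves a basic question: *does the pool ever come to contain a good model?*

Two effects compete. A new model is slightly better than the average from which it was built, so it receives a larger weight. But it is one model among many, and the older ones pull the next average back.

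In this paper, we show that the outcome depends on whether one update multiplies a model's weight by more than $e$, that is, whether it gains more than one nat. We first prove a dimension-free speed limit that holds under arbitrary drift and has optimal leading constants on both sides of this threshold. We then show that the same threshold governs the learning of a fixed concept. The gain shrinks as learning proceeds, and the risk reaches a plateau when the gain falls to one. In noiseless $d$-dimensional Gaussian regression with $m$ examples per epoch, weight step size $\eta$ and regularization coefficient $\mu$, the plateau is at risk $(d+m\mu)/(2\eta m^2)$. Finally, we show that giving the newest model a larger initial weight restores full speed.

Section 2 reviews related work and Section 3 defines the process. Section 4 presents the analysis, Section 5 works out two examples, and Section 6 concludes. The longer proofs are in the appendices.

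## 2 Related Work

**Concept Drift** is often handled by ensembles that create and reweight models [Kolter and Maloof, 2005; Gama et al., 2014]. Regret bounds for such ensembles, including those with a growing set of experts [Mourtada and Maillard, 2017], treat the experts' predictions as given. They do not describe what happens when the weights also determine the next expert.

**Model Reuse** by biased regularization has been analyzed for a single transfer from given source models [Kuzborskij and Orabona, 2017]. Zhao et al. [2018] combine this type of bound with regret bounds. Repeated transfer has been studied when the bias is the immediately preceding model, which is a pool of size one. There, Levinstein et al. [2025] obtain optimal rates for realizable linear regression under random task orderings. Our results show that a large pool can be exponentially slower than a pool of size one. We know of no earlier characterization of the models that the weighted loop produces.

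**Processes with Memory** supply the closest dynamics. Totzeck and Wolfram [2020] use an exponentially loss-weighted average of a particle's past as an attractor in consensus-based optimization. They prove well-posedness and observe numerically that it slows convergence. Random walks that relocate to a uniformly chosen past time are known to move on a logarithmic time scale [Boyer and Solis-Salas, 2014; Mailler and Uribe Bravo, 2019]. This corresponds to the unweighted limit $\theta\to0$ of our problem. The threshold, the limiting speed and their validity for arbitrary streams appear to be new. Our main tool is the classical Gibbs variational principle.

## 3 The Reuse Loop

Each epoch $k=2,3,\dots$ contains $m$ examples and has a convex, continuous empirical risk $\hat R_k$ on a Hilbert space with norm $|\cdot|$. The first model $w_1$ is given. The pool keeps the newest $K$ models, with indices $P_k=\{\max(1,k-K),\dots,k-1\}$. The case $K=\infty$, without eviction, is the one covered by the theorems of Zhao et al. [2018]. Write
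$$b=\eta m,\qquad f_k=b\hat R_k .$$
Each epoch runs two modules.

1. `WeightUpdate` starts from uniform weights and updates them exponentially after each example. At the end of the epoch it returns
$$\beta_{k,j}=\frac{e^{-f_k(w_j)}}{\sum_{i\in P_k}e^{-f_k(w_i)}},\qquad \bar w_k=\sum_{j\in P_k}\beta_{k,j}w_j .$$

2. `ModelUpdate` returns
$$w_k=\arg\min_w\ \big\{\hat R_k(w)+\mu|w-\bar w_k|^2\big\}.$$

This is CONDOR with a fixed epoch length and step size. We normalize the weights, as its prediction rule and its reported weight tables do. For the square loss we also allow $\mu=0$, meaning the interpolant closest to $\bar w_k$.

Put $\delta_k=w_k-\bar w_k$. Since $-2\mu\delta_k\in\partial\hat R_k(w_k)$, monotonicity of subgradients gives
$$2\mu|\delta_k|\le|v|\qquad\text{for every }v\in\partial\hat R_k(\bar w_k).\tag{1}$$

## 4 Theoretical Analysis

The analysis has three parts.

1. Arbitrary streams: how far the models can move under any drift.
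2. A fixed concept: how long it takes to reach each risk level.
3. Restoring full speed: how to remove the threshold.

### 4.1 Arbitrary Streams

For $\theta>1$, let $\zeta(\theta)\in(0,1)$ be the positive root of $\zeta=1-e^{-\theta\zeta}$.

**Theorem 1 (Speed limit).** *Let $K=\infty$ and $\mu>0$. Suppose that every $\hat R_k$ is $G$-Lipschitz and $H$-smooth on the open ball of radius $\rho$ around $w_1$. Define*
$$s=\frac{G}{2\mu},\qquad \theta=bs\,(G+H\rho).$$
*If one of $w_1,\dots,w_n$ lies outside this ball, then*
$$\frac\rho s-1\le
\begin{cases}
\dfrac{\ln n}{1-\theta},&\theta<1,\\[2mm]
\sqrt{2n\ln n},&\theta=1,\\[1mm]
\zeta(\theta)\,n+\dfrac{\ln n}{(1-\zeta(\theta))^{-1}-\theta},&\theta>1.
\end{cases}$$
*Conversely, suppose that every $\hat R_k$ is the same affine function with gradient norm $G$, so that $H=0$. Then $|w_n-w_1|/s$ is asymptotic to $\ln n/(1-\theta)$, $2\sqrt n$ and $\zeta(\theta)n$ in the three cases.*

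The difficulty is that each epoch reweights the whole pool with a new loss. An adversary might use one loss to create an outlying model and another to select it. We rule this out with a potential that is controlled for all the losses at once. Let $\operatorname{Ent}$ denote Shannon entropy in nats.

**Lemma 1 (Entropy bound).** *Let $K=\infty$ and $\nu\ge1$. Let $\mathcal B$ be a convex set containing $w_1,\dots,w_{n-1}$, and let $\varphi:\mathcal B\to\mathbb R$. Suppose that for every $f\in\{f_2,\dots,f_n\}$, the function $\psi=\varphi-f$ is convex on $\mathcal B$ and satisfies $\psi(w_k)\le\psi(\bar w_k)+\nu$ for $2\le k<n$. Then*
$$\sum_{j<n}\beta_{n,j}\varphi(w_j)\le\varphi(w_1)+\operatorname{Ent}(\beta_n)+(n-2)I(\nu),\qquad I(\nu)=\nu-1-\ln\nu .$$

*Proof.* For such an $f$, let $Z_k(f)=\sum_{j\le k}e^{-f(w_j)}$, and let $\pi_j=e^{-f(w_j)}/Z_k(f)$ for $j\le k$. Define
$$V_k(f)=\sum_{j\le k}\pi_j\varphi(w_j)-\operatorname{Ent}(\pi)=\sum_{j\le k}\pi_j\psi(w_j)-\ln Z_k(f).$$
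Then $V_1(f)=\varphi(w_1)$. For $2\le k<n$, put $p=\pi_k$. Since $Z_{k-1}(f)=(1-p)Z_k(f)$,
$$V_k(f)=(1-p)V_{k-1}(f)+p\big[\psi(w_k)-\ln Z_{k-1}(f)\big]+\ln(1-p).$$
The hypothesis and Jensen's inequality give
$$\psi(w_k)\le\nu+\sum_{j<k}\beta_{k,j}\big(\varphi(w_j)-f(w_j)\big).$$
The Gibbs variational principle gives
$$\ln Z_{k-1}(f)\ge\operatorname{Ent}(\beta_k)-\sum_{j<k}\beta_{k,j}f(w_j).$$
On subtracting, the terms in $f$ cancel, so the bracket is at most $\nu+V_{k-1}(f_k)$. Hence
$$\max_fV_k(f)\le\max_fV_{k-1}(f)+\max_{0\le p<1}\{p\nu+\ln(1-p)\}.$$
The last maximum equals $I(\nu)$. Iterate up to $k=n-1$ and take $f=f_n$. ∎

*Proof of Theorem 1.* The bounds increase with $n$, so we may assume that $w_n$ is the first model outside the ball $\mathcal B$. By (1), $|\delta_k|\le s$ for $k\le n$. Take $\nu\ge1$ with $\nu>\theta$, and set
$$\varphi(w)=\frac{\nu-\theta}{s}|w-w_1|+\frac{bH}{2}|w-w_1|^2 .$$
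Each $\varphi-f_i$ is convex on $\mathcal B$ by smoothness. Its Lipschitz constant there is at most $(\nu-\theta)/s+bH\rho+bG=\nu/s$. Lemma 1 therefore applies. Since $\varphi$ is convex and $|\bar w_n-w_1|\ge\rho-s$, we obtain
$$(\nu-\theta)(\rho/s-1)\le\ln n+nI(\nu).$$

- If $\theta<1$, take $\nu=1$.
- If $\theta=1$, take $\nu=1+\sqrt{2\ln n/n}$ and use $I(\nu)\le(\nu-1)^2/2$.
- If $\theta>1$, take $\nu=1/(1-\zeta)$. From $\theta=-\ln(1-\zeta)/\zeta$ we get $\nu>\theta$ and $I(\nu)=\zeta(\nu-\theta)$.

The converse is proved in Appendix A.2. ∎

**Remark 1.** Theorem 1 assumes neither independence nor a bound on the drift. When $\theta<1$, covering $S$ step lengths takes at least $e^{(1-\theta)(S-1)}$ epochs, whereas a pool of size one can need only $S$. The bound also applies to every convex combination of the pool, and so to CONDOR's linear predictors within an epoch.

**Remark 2.** The threshold also decides whether the weights concentrate. For the affine stream, their entropy stays bounded if $\theta>1$. If $\theta<1$, the effective number of models, $e^{\operatorname{Ent}(\beta_n)}$, is asymptotic to $e^\theta(1-\theta)n$ (Appendix A.2).

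### 4.2 A Fixed Concept

We now allow eviction and study a single risk function $R$. We consider a sequence of problems in which $b\to\infty$ and the horizon $n\to\infty$. The initial risk $R_1=R(w_1)$ and the constant $\tau\in(0,\infty)$ below are fixed. In each of two settings we define a first-order gain $\theta(r)$ and a second-order cost $\chi(r)$ of one update at risk level $r$.

**Setting I (smooth convex risk).** Fix $d$, $w_1$ and a convex $H$-smooth function $R:\mathbb R^d\to\mathbb R$ with bounded sublevel sets. Assume that the $\hat R_k$ are differentiable, that $b/(2\mu)\to\tau$, and that
$$\max_{k\le n}\ \sup_{R(w)\le R_1+1}|\nabla\hat R_k(w)-\nabla R(w)|\to0\quad\text{in probability}.$$
By Hoeffding's inequality on a finite net, the last condition holds for i.i.d. examples if $\ln n=o(m)$ and the loss gradients are uniformly bounded and Lipschitz on this set. Let $\theta(r)$ be the value of $\tau|\nabla R|^2$ at the point where gradient flow from $w_1$ has risk $r$, and let $\chi=0$.

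**Setting II (high-dimensional regression).** The examples are i.i.d., with $x\sim N(0,I_d)$ and $y=\langle w^*,x\rangle+\sigma\epsilon$. Here $\epsilon$ is an independent standard Gaussian and $\sigma\ge0$ is fixed. We use the square loss and the excess risk $R(w)=|w-w^*|^2$. Assume that
$$\frac{bm}{2(d+m\mu)}\to\tau,\qquad\frac{d}{d+m\mu}\to\kappa\in[0,1],\qquad\eta\ln n\to0 .$$
Let $\theta(r)=4\tau r$ and $\chi(r)=2\tau\kappa(r+\sigma^2)$. This setting includes $\mu=0$, where the updates are small only because $m\ll d$.

In both settings $\theta$ is continuous and nondecreasing. In Setting I, monotonicity holds because the gradient norm of a convex function does not increase along its gradient flow. Call a level $r\in(\min R,R_1)$ *admissible* if $\theta(r)>\chi(r)$. This only excludes levels at or below the noise floor $\kappa\sigma^2/(2-\kappa)$ in Setting II. Define
$$T(r)=\min\{k:R(w_k)\le r\}.$$

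**Theorem 2 (Learning curve).** *In either setting, let $K\to\infty$ at any rate, or let $K=\infty$. Fix an admissible $r$. The following hold with probability tending to one.*

*(i) If $\theta(r)>1$ and $n/b\to\infty$, then $T(r)=\Theta(b)$. If also $2\chi\le\theta$ on $[r,R_1]$, then*
$$T(r)=(1+o(1))\,b\int_r^{R_1}\frac{du}{-\ln(1-p(u))},$$
*where $p(u)\in(0,1)$ solves $-\ln(1-p)=p\,(\theta(u)-\chi(u)p)$.*

*(ii) If $\theta(r)<1$, put*
$$J(r)=\int_r^{R_1}\Big(\frac1{\theta(u)}-1\Big)_+du .$$
*Then $T(r)>n$ if $n=o(Kb)$ and $\limsup(\ln n)/b<J(r)$. Conversely, $T(r)\le n$ if $n/(Kb)\to\infty$ or $\liminf(\ln n)/b>J(r)$.*

The proof is in Appendix B.

**Remark 3.** Within the permitted horizons, part (ii) says that a level below the threshold costs about $\min\{Kb,\,e^{J(r)b}\}$ epochs. The learner must either wait for old models to be evicted or outnumber them.

**Remark 4.** The condition $2\chi\le\theta$ always holds in Setting I, and it holds in Setting II if $\sigma=0$ or $\kappa=0$. When $\chi=0$ we have $p(u)=\zeta(\theta(u))$, the speed that appears in Theorem 1.

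### 4.3 Restoring Full Speed

The slowdown comes from resetting the weights to be uniform. Suppose instead that each epoch starts with the newest model having $Q$ times the weight of each other model.

**Theorem 3.** *In either setting, let $K\ge1$ be arbitrary, let $Q\to\infty$ at any rate, and let $n/b\to\infty$. For every admissible $r$, with probability tending to one,*
$$T(r)=(1+o(1))\,b\int_r^{R_1}\frac{du}{\theta(u)-\chi(u)} .$$

The proof is in Appendix C.

**Remark 5.** For $K=1$ the modification has no effect, so this is also the learning curve of a pool of size one. The modified algorithm can still recall old concepts. For convex losses in $[0,1]$ and $N$ stored models, the standard regret bound with nonuniform initial weights [Cesa-Bianchi and Lugosi, 2006] is $\ln(N-1+Q)/\eta+\eta m/8$ per epoch. Uniform weights give the same expression with $Q=1$.

## 5 Examples

**Hinge loss.** Let $w_1=0$, $|x|\le1$ and $y\in\{\pm1\}$. The hinge loss is affine on the unit ball, so Theorem 1 applies with $G=\rho=1$ and $H=0$. Take $\eta=0.75$, $m=50$ and $\mu=50$. Then $s=0.01$ and $\theta=0.375$. Without eviction, reaching a model of norm one takes at least $e^{0.625\cdot99}>10^{26}$ epochs, whatever the data are. On a stream that repeats one unit-norm example, a pool of size one needs 100 updates.

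**Noiseless regression.** Take Setting II with $\sigma=0$, $K\ge n$, $n/b\to\infty$ and $\ln n=o(b)$. Applying Theorem 2 to levels on both sides of $1/(4\tau)$ gives
$$\min_{k\le n}R(w_k)=\min\Big\{R_1,\ \frac{d+m\mu}{2\eta m^2}\Big\}+o_P(1).$$
By Theorem 3, the left side tends to zero if $K=1$ or if the modified initial weights are used.

For instance, let $\mu=0$ and $n=d$. Let $\eta=\sqrt{8\ln n/m}$, the step size that Zhao et al. [2018] derive for bounded losses and $n$ models. If $m\sim c\,d^{2/3}/(\ln d)^{1/3}$, the limit is $\min\{R_1,(32c^3)^{-1/2}\}$. For small $c$, no model improves on the initial risk by more than $o(1)$. Yet the stream contains $m$ times as many examples as are needed to determine $w^*$ exactly.

## 6 Conclusion

We studied model reuse as a closed loop, in which the pool produces its own future members. A large pool makes steady progress when each update gains more than one nat of weight, and it stalls when the gain is smaller. Without eviction, this limit holds for every stream. For a fixed concept it gives the level of the plateau and the time needed to pass it, and favoring the newest model removes the plateau.

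It remains open to determine the speed limit under both arbitrary drift and eviction. It would also be interesting to treat Setting II with constant $\eta$, where the sampling noise in the weights does not vanish.

## Appendix A Technical Lemmas

### A.1 A Scalar Recursion

Let $F$ be convex. Weighting all past models by $F$, whether or not they have been evicted, define
$$z_j=e^{-F(w_j)},\qquad Z_k=\sum_{j\le k}z_j,\qquad c_k=\sum_{j\le k}\frac{z_j}{Z_k}w_j,\qquad\Psi_k=\ln Z_k+F(c_k).$$
For $k\ge2$, also define
$$p_k=\frac{z_k}{Z_k},\qquad\lambda_k=-\ln(1-p_k)=\ln\frac{Z_k}{Z_{k-1}},\qquad D_k=w_k-c_{k-1},\qquad\Delta_k=F(c_{k-1})-F(c_k).$$
The definitions give $\Psi_1=0$ and
$$c_k=c_{k-1}+p_kD_k,\qquad\ln\frac{p_k}{1-p_k}=F(c_{k-1})-F(w_k)-\Psi_{k-1},\qquad\Psi_k=\Psi_{k-1}+\lambda_k-\Delta_k.\tag{2}$$
By Jensen's inequality,
$$\Psi_k\le\operatorname{Ent}\big((z_j/Z_k)_{j\le k}\big)\le\ln k,\tag{3}$$
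and the first inequality is an equality when $F$ is affine.

**Lemma 2.** *Let $0\le2\chi\le\theta$ be constants, and define*
$$\Phi(x)=x-\ln(1-p)-p(\theta-\chi p),\qquad p=\frac1{1+e^{x-\theta+\chi}} .$$
*If $\theta\le1$, then $\Phi(x)>x$ for all $x$. If $\theta>1$, then $\Phi$ has a unique fixed point $x^*$, which is continuous in $(\theta,\chi)$, and $|\Phi(x)-x^*|<|x-x^*|$ for $x\ne x^*$.*

*Proof.* We have $(\Phi(x)-x)/p=-\ln(1-p)/p-\theta+\chi p$. This increases strictly from $1-\theta$ to $\infty$ as $p$ goes from 0 to 1, and $p$ decreases in $x$. This proves the first claim. For $\theta>1$ it gives a unique fixed point, continuous in the parameters, with $\Phi(x)>x$ below it and $\Phi(x)<x$ above it. Finally,
$$\Phi'(x)=(1-p)\big(1+p(\theta-2\chi p)\big)>0,$$
so $\Phi(x)$ lies strictly between $x$ and $x^*$. ∎

### A.2 The Converse in Theorem 1

Take $F=f_k$, which is the same affine function for all $k$. Then $\bar w_k=c_{k-1}$, and $D_k$ is a fixed vector of length $s$ along which $F$ decreases by $\theta$. By (2), $\Psi_k=\Phi(\Psi_{k-1})$ with $\chi=0$, and
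$$|w_n-w_1|/s=1+\sum_{k=2}^{n-1}p_k .$$

If $\theta>1$, Lemma 2 gives $\Psi_k\to x^*$, and hence $p_k\to\zeta(\theta)$. If $\theta\le1$, it gives $\Psi_k\to\infty$, so $p_k\sim e^{\theta-\Psi_{k-1}}$ and
$$\Psi_k-\Psi_{k-1}=(1-\theta)p_k+p_k^2/2+O(p_k^3).$$
For $\theta<1$, it follows that $e^{\Psi_k}-e^{\Psi_{k-1}}\to e^\theta(1-\theta)$, so $p_k\sim1/((1-\theta)k)$. For $\theta=1$, it follows that $e^{2\Psi_k}-e^{2\Psi_{k-1}}\to e^2$, so $p_k\sim k^{-1/2}$. Summing proves the converse, and (3) gives Remark 2. ∎

### A.3 Gaussian Concentration

We use two standard facts about an $m\times d$ standard Gaussian matrix $X$, with $C$ an absolute constant. First, for fixed $u,v$ and $1\le t\le m$, with probability at least $1-4e^{-t}$,
$$|\langle Xu,Xv\rangle-m\langle u,v\rangle|\le C\sqrt{mt}\,|u||v|.\tag{4}$$
This follows by polarization from the chi-square bounds of Laurent and Massart [2000, Lemma 1]. Second, with probability at least $1-2e^{-m}$,
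$$\|XX^{\mathrm T}-dI\|_{\mathrm{op}}\le C(\sqrt{dm}+m)\tag{5}$$
[Vershynin, 2018, Theorem 4.6.1].

## Appendix B Proof of Theorem 2

We first estimate a single update. We then control the effects of sampling noise and eviction, which reduces the process to the recursion of Appendix A.1. Finally, we solve that recursion on each side of the threshold.

Throughout, $F=bR$ and $\Gamma(w)=\tau|\nabla R(w)|^2$. We write $T=T(r)$ and $T'=\min(T,n)$. By admissibility,
$$2g:=\min\{\Gamma(w)-\chi(R(w)):\ r\le R(w)\le R_1\}>0 .$$
We measure displacements in two ways:
$$\|v\|=\begin{cases}b|v|&\text{in Setting I},\\ \sqrt b\,|v|&\text{in Setting II},\end{cases}\qquad\qquad[v]_w=|\langle\nabla F(w),v\rangle| .$$
With $H=2$ in Setting II, smoothness gives
$$0\le F(w+v)-F(w)-\langle\nabla F(w),v\rangle\le H\|v\|^2,\qquad|\langle\nabla F(w)-\nabla F(w'),v\rangle|\le H\|w-w'\|\,\|v\|.\tag{6}$$
If $\|v\|=O(1)$ and $0\le t\le1$, then
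$$F(w+tv)-F(w)=t\big(\langle\nabla F(w),v\rangle+tb|v|^2+o(1)\big).\tag{7}$$
This is exact in Setting II. In Setting I, both $t^2b|v|^2$ and the Taylor remainder are $O(t^2/b)$. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in $k$.

### B.1 A Single Update

**Lemma 3.** *There are $\varepsilon\to0$ and a constant $C_0$ such that, with probability tending to one, the following hold for every $2\le k\le n$ with $\max_{j<k}R(w_j)\le R_1$.*

*(a) For all $j<k$, $\ |(f_k-F)(w_j)-(f_k-F)(w_{k-1})|\le\varepsilon\|w_j-w_{k-1}\|$.*

*(b) If $\sum_j\beta_{k,j}\|w_j-w_{k-1}\|\le b^{1/4}$, then $\|\delta_k\|\le C_0$, $[\delta_k]_{\bar w_k}\le C_0$, and*
$$\langle\nabla F(\bar w_k),\delta_k\rangle=-\Gamma(\bar w_k)+o(1),\qquad b|\delta_k|^2=\chi(R(\bar w_k))+o(1).$$

*The same holds for the modified weights of Section 4.3.*

*Proof.* In Setting I, (a) follows by integrating $\nabla\hat R_k-\nabla R$ along a segment. By (1), $|\delta_k|=O(1/b)$, so $R(w_k)\le R_1+1$. The optimality condition then gives
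$$b\delta_k=-\tau\nabla R(\bar w_k)+o(1),\tag{8}$$
which implies (b).

In Setting II, let $X$ be the design matrix of epoch $k$, and let $Y$ be $X$ with the noise vector appended as a column. The residual is $Xw-y=Yu(w)$, where $u(w)=(w-w^*,-\sigma)$. Conditionally on the past, apply (4) to $Y$ with $t=3\ln n$. This is allowed because $\ln n/m=\eta\ln n/b\to0$. We use $O(k)$ pairs of vectors in epoch $k$. A union bound, together with (5), leaves a total failure probability of $O(1/n)+2ne^{-m}=o(1)$.

Take the pair $u(w_j)-u(w_{k-1})$ and $u(w_j)+u(w_{k-1})$. The second vector has bounded norm, so the left side of (a) is
$$O\big(\eta\sqrt{m\ln n}\big)\,|w_j-w_{k-1}|=O\big(\sqrt{\eta\ln n}\big)\,\|w_j-w_{k-1}\| .$$
This proves (a).

For (b), (4) also gives $|X(w_j-w_{k-1})|\le2\sqrt m\,|w_j-w_{k-1}|$ for all $j<k$. At $w=w_{k-1}$ it gives
$$|X(w-w^*)|^2=O(m),\qquad\langle X(w-w^*),Xw-y\rangle=m(R(w)+o(1)),\qquad|Xw-y|^2=m(R(w)+\sigma^2+o(1)).$$
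Under the hypothesis of (b), $|\bar w_k-w_{k-1}|\le b^{-1/4}$ and $|X(\bar w_k-w_{k-1})|\le2\sqrt m\,b^{-1/4}$. So the three estimates also hold at $w=\bar w_k$. The update is
$$\delta_k=-X^{\mathrm T}(XX^{\mathrm T}+m\mu I)^{-1}(X\bar w_k-y).$$
Put $S=d+m\mu$. Since $b\to\infty$ and $bm/S\to2\tau$, we have $m=o(S)$. By (5), in operator norm,
$$XX^{\mathrm T}+m\mu I=S(I+o(1)),\qquad XX^{\mathrm T}=S(\kappa I+o(1)).$$
Substituting gives
$$2b\langle\bar w_k-w^*,\delta_k\rangle=-4\tau R(\bar w_k)+o(1),\qquad b|\delta_k|^2=2\tau\kappa(R(\bar w_k)+\sigma^2)+o(1),$$
which is (b). The argument used only that the weights form a probability vector. ∎

From now on we work on the event of Lemma 3, and the argument is deterministic.

### B.2 Sampling Noise and Eviction

Use the notation of Appendix A.1, with $Z_j=0$ for $j\le0$. Define
$$A_k=\ln(Z_{k-1}/Z_{k-1-K})\in(0,\infty].$$
Thus $e^{-A_k}$ is the share of $Z_{k-1}$ that belongs to evicted models.

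**Lemma 4.** *There are constants $M_1,M_2$ such that, for all large $b$ and $2\le k\le T'$,*
$$\|D_k\|\le M_1,\qquad[D_k]_{c_{k-1}}\le M_2,\qquad F(w_k)\le F(\bar w_k)-g.\tag{9}$$
*Moreover, for any $\Lambda\to\infty$, both $\|\bar w_k-c_{k-1}\|$ and $[\bar w_k-c_{k-1}]_{c_{k-1}}$ are $o(1)$ whenever $A_k\ge\Lambda$.*

*Proof.* Set
$$q=\frac g{e^g-1}<1,\qquad M_1=\frac{C_0+1}{1-q},\qquad M_2=\frac{C_0+4HM_1^2+1}{1-q},\qquad M_3=M_2+HM_1^2 .$$
Let $c'_k$ be the average of the models in $P_k$ with weights proportional to $z_j$. We prove by induction both (9) and
$$F(w_k)\le F(c'_k)-g.\tag{10}$$
Assume that they hold before epoch $k$. By convexity, all earlier models have risk at most $R_1$, so Lemma 3 applies. Write $c=c_{k-1}$, $c'=c'_k$ and $A=A_k$.

*Step 1: $A\ge g$.* We may assume that $A<\infty$. As in (3), $F(c'_i)\le\ln K-\ln\sum_{j\in P_i}z_j$. So (10) gives
$$z_i\ge\frac{e^g}K\sum_{j\in P_i}z_j\qquad(2\le i<k).$$
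Sum over $i$. Each $j\le k-1-K$ appears $K$ times on the right, so $Z_{k-1}\ge e^gZ_{k-1-K}$.

*Step 2: the spread of the pool.* Put $a_j=\ln(Z_{k-1}/Z_j)=\sum_{j<i<k}\lambda_i$. By (6) and (9),
$$|F(c_{i-1}+tD_i)-F(c_{i-1})|\le tM_3\qquad(2\le i<k,\ 0\le t\le1).\tag{11}$$
Since $p_i\le\lambda_i$, we get $\|c_j-c\|\le M_1a_j$ and $|F(c_j)-F(c)|\le M_3a_j$. By (6),
$$[c_j-c]_c\le M_3a_j+HM_1^2a_j^2 .$$
Also $\|w_j-c_j\|\le M_1$ and $|F(w_j)-F(c_j)|\le2M_3$. Therefore
$$\|w_j-c\|\le M_1(1+a_j),\qquad[w_j-c]_c=O\big((1+a_j)^2\big).\tag{12}$$

*Step 3: eviction.* If $A=\infty$, then $c'=c$. Otherwise $c'-c=(c-c_{k-1-K})/(e^A-1)$ and $a_{k-1-K}=A$. Steps 1 and 2 give
$$\|c'-c\|\le\frac{M_1A}{e^A-1}\le qM_1,\qquad[c'-c]_c\le\frac{M_3A+HM_1^2A^2}{e^A-1}\le qM_2+3HM_1^2.\tag{13}$$

*Step 4: sampling noise.* Let $\pi'_j=z_j/\sum_{i\in P_k}z_i$ for $j\in P_k$. Since $z_j/Z_{k-1}=\int_{a_j}^{a_{j-1}}e^{-a}da$, every nonnegative nondecreasing function $\omega$ satisfies
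$$\sum_{j\in P_k}\pi'_j\,\omega(a_j)\le\frac1{1-e^{-g}}\int_0^\infty\omega(a)e^{-a}da .$$
By Lemma 3(a) and (12), $\beta_{k,j}\propto\pi'_je^{-\xi_j}$ with $|\xi_j|\le\varepsilon M_1(2+a_j)$. Apply the last inequality with $\omega(a)=(1+a)^2$ and with $\omega(a)=(e^{\varepsilon M_1(2+a)}-1)(1+a)^2$. The first integral is finite and the second is $o(1)$. So the normalizing constant is $1+o(1)$, and
$$\sum_j\beta_{k,j}(1+a_j)^2=O(1),\qquad\sum_j|\beta_{k,j}-\pi'_j|(1+a_j)^2=o(1).$$
By (12), the hypothesis of Lemma 3(b) holds, and
$$\|\bar w_k-c'\|=o(1),\qquad[\bar w_k-c']_c=o(1).\tag{14}$$

*Step 5: closing the induction.* Write $D_k=(c'-c)+(\bar w_k-c')+\delta_k$. By (6), $[\delta_k]_c\le C_0+HM_1^2$. Hence
$$\|D_k\|\le qM_1+C_0+o(1)\le M_1,\qquad[D_k]_c\le qM_2+4HM_1^2+C_0+o(1)\le M_2 .$$
Both $F(\bar w_k)$ and $F(w_{k-1})$ are within $O(1)$ of $F(c)$, and $R(w_{k-1})>r$. So $R(\bar w_k)\ge r-o(1)$. By (7) and Lemma 3(b),
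$$F(\bar w_k)-F(w_k)=\Gamma(\bar w_k)-\chi(R(\bar w_k))+o(1)\ge2g-o(1).$$
By (6), (13) and (14), $F(\bar w_k)=F(c')+o(1)$. This proves (9) and (10) at epoch $k$.

The last assertion of the lemma follows from (14) and the middle expressions in (13). ∎

### B.3 Reduction to the Scalar Recursion

Inequality (11) now holds for all $i\le T'$. In particular, $|\Delta_k|\le M_3p_k$. From
$$e^{\Psi_k}=\big(e^{\Psi_{k-1}}+e^{F(c_{k-1})-F(w_k)}\big)e^{-\Delta_k}$$
we get $\Psi_k\ge-2M_3$. By (2), $p_k$ is bounded away from 1, and so
$$|\Delta_k|+|\Psi_k-\Psi_{k-1}|=O(p_k)\qquad(2\le k\le T').\tag{15}$$
If $T\le n$, then $F(w_T)\le br<F(w_{T-1})$, and therefore $F(c_T)=br+O(1)$.

Given $\Lambda\to\infty$, call epoch $k$ *regular* if $A_k\ge\Lambda$. Put $\theta_k=\Gamma(c_{k-1})$ and $\chi_k=\chi(R(c_{k-1}))$. At a regular epoch, Lemmas 3 and 4 give $\langle\nabla F(c_{k-1}),D_k\rangle=-\theta_k+o(1)$ and $b|D_k|^2=\chi_k+o(1)$. By (2) and (7),
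$$\ln\frac{p_k}{1-p_k}=\theta_k-\chi_k-\Psi_{k-1}+o(1),\qquad\Delta_k=p_k\big(\theta_k-\chi_kp_k+o(1)\big)\ge gp_k.\tag{16}$$

**Lemma 5.** *Let $k\le T'$, and suppose that the sum of $p_i$ over the irregular epochs $i\le k$ is $o(b)$. Then $\sum_{i\le k}p_i=O(b)$, and $\Gamma(c_i)=\theta(R(c_i))+o(1)$ for all $i\le k$.*

*Proof.* The first claim follows from (15), (16) and $\sum_i\Delta_i\le b(R_1-\min R)$. The second is an identity in Setting II. In Setting I, (8) and Lemma 4 give
$$c_i=c_{i-1}+\frac{p_i}b\big(-\tau\nabla R(c_{i-1})+e_i\big),$$
where $e_i=o(1)$ at regular epochs and $e_i=O(1)$ otherwise. This is an Euler scheme for gradient flow with vanishing steps, bounded total time and total perturbation $\sum_ip_i|e_i|/b=o(1)$. By Grönwall's inequality, the $c_i$ stay within $o(1)$ of the flow from $w_1$. ∎

### B.4 Proof of Part (i)

Take $\Lambda=\min(\sqrt K,b)$. We show by induction that every epoch up to $T'$ is regular. Epoch 2 is regular because $A_2=\infty$.

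Suppose that epochs $2,\dots,k$ are regular. By Lemma 5, $\theta_i\ge\theta(r)-o(1)$ for $i\le k$, and $\theta(r)>1$. By (16), there is a constant $x_+\ge0$ such that $\Psi_{i-1}\ge x_+$ makes $p_i$ small enough to force $\lambda_i<\Delta_i$, that is, $\Psi_i<\Psi_{i-1}$. Together with (15), this bounds $\Psi_i$ by a constant independent of $k$. So $p_i\ge p_0$ for a constant $p_0>0$. Hence $A_{k+1}\ge Kp_0\ge\Lambda$, which completes the induction.

It follows that $gp_0\le\Delta_k\le M_3$ for $2\le k\le T'$. Thus $T'=O(b)<n$, so $T=T'$. Since $\sum_{k\le T}\Delta_k=b(R_1-r)+O(1)$, we have $T=\Theta(b)$.

Now assume that $2\chi\le\theta$ on $[r,R_1]$. Put $u_k=\max\{r,R(c_{k-1})\}$. Let $\Phi_k$ be the map of Lemma 2 with parameters $\theta(u_k)$ and $\chi(u_k)$, and let $x_k^*$ be its fixed point. By (2), (16) and Lemma 5,
$$\Psi_k=\Phi_k(\Psi_{k-1})+o(1),\qquad x^*_{k+1}=x^*_k+o(1).$$
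The parameters and the $\Psi_k$ range over compact sets. Fix $\iota>0$. By Lemma 2 and compactness, whenever $|\Psi_{k-1}-x_k^*|\ge\iota$, this distance decreases in the next epoch by a positive constant depending on $\iota$. Otherwise it is at most $\iota+o(1)$ in the next epoch. So it stays below $2\iota$ after a bounded number of epochs.

As $\iota$ is arbitrary, $\Delta_k=-\ln(1-p(u_k))+o(1)$ for all but $o(b)$ epochs. Hence
$$T=\sum_{k=2}^T\frac{\Delta_k}{-\ln(1-p(u_k))}+o(b).$$
The sum is $b$ times a Riemann sum, with mesh $O(1/b)$, for the stated integral. ∎

### B.5 Proof of Part (ii)

Write $h=(1/\theta-1)_+$ and $J=J(r)$.

*Lower bound.* Since $n=o(Kb)$, we can choose $\Lambda\to\infty$ with $\Lambda(n/K+1)=o(b)$. Split the epochs up to $T'$ into consecutive blocks of length $K$. If $k$ is the last irregular epoch of a block, then the earlier epochs of that block satisfy $\sum_ip_i\le A_k<\Lambda$. So the sum of $p_i$ over all irregular epochs is at most $(\Lambda+1)(n/K+1)=o(b)$, and Lemma 5 applies.

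Suppose that $T\le n$. Let $k_0$ be the last $k\le T$ with $\theta(R(c_k))\ge1$, or $k_0=1$ if there is none. At a regular epoch $k\ge k_0+2$, (2) and (16) give
$$\Psi_k-\Psi_{k-1}\ge p_k-\Delta_k\ge\Delta_k\,h(R(c_{k-1}))-o(p_k).$$
By (15), the irregular epochs contribute $o(b)$ to the sum of either side. Since $\sum_k|\Delta_k|=O(b)$ and $\Psi_{k_0+1}\ge-2M_3$, summing gives
$$\Psi_T\ge b\int_r^{R(c_{k_0})}h(u)\,du-o(b)=bJ-o(b).$$
The equality holds because $h$ vanishes on $(R(c_{k_0}),R_1]$. But $\Psi_T\le\ln n$ by (3), which contradicts $\limsup(\ln n)/b<J$.

*Upper bound by eviction.* By (9) and convexity, $F(w_k)\le\max_{j\in P_k}F(w_j)-g$. By induction,
$$F(w_k)\le F(w_1)-g\lceil(k-1)/K\rceil\qquad(k\le T').$$
Thus $T'=O(Kb)$, and $T\le n$ whenever $n/(Kb)\to\infty$.

*Upper bound by accumulation.* Choose $\iota>0$ with $\liminf(\ln n)/b>J+2\iota$, and put $n'=\lceil e^{(J+\iota)b}\rceil$. Along the problems with $K<n'$ we have $n/(Kb)\to\infty$, and the previous case applies. So assume that $K\ge n'$. Then all epochs up to $\min(T,n')$ are regular.

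Whenever $\Psi_{k-1}\ge\sqrt b$, (16) gives $p_k=o(1)$, and so
$$\Psi_k-\Psi_{k-1}=p_k(1-\theta_k+o(1))\le\Delta_k\,h(R(c_{k-1}))+o(p_k).$$
Sum from the last time at which $\Psi$ was below $\sqrt b$. By (15) and Lemma 5, $\Psi_k\le bJ+o(b)$ for all $k\le\min(T,n')$. Then (16) gives $\Delta_k\ge gp_k\ge e^{-bJ-o(b)}$. Since $\sum_k\Delta_k=O(b)$,
$$\min(T,n')\le e^{bJ+o(b)}<n' .$$
Hence $T<n'\le n$. ∎

## Appendix C Proof of Theorem 3

Work on the event of Lemma 3, with the notation of Appendix B. We prove by induction that, for $2\le k\le T'$,
$$\|w_k-w_{k-1}\|\le C_0+1,\qquad g\le F(w_{k-1})-F(w_k)\le C_0+1 .$$

Assume this before epoch $k$, and let $j\in P_k$ have age $a=k-1-j\ge1$. Then $\|w_j-w_{k-1}\|\le(C_0+1)a$, and (6) gives $[w_j-w_{k-1}]_{w_{k-1}}=O(a^2)$. By Lemma 3(a),
$$f_k(w_j)-f_k(w_{k-1})\ge ga-\varepsilon(C_0+1)a\ge ga/2 .$$
The modified weights therefore satisfy $\beta_{k,j}\le e^{-ga/2}/Q$. Summing over $a$ shows that the hypothesis of Lemma 3(b) holds, and that
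$$\|\bar w_k-w_{k-1}\|+[\bar w_k-w_{k-1}]_{w_{k-1}}=O(1/Q)=o(1).$$
Lemma 3(b), (6) and (7) now give $\|w_k-w_{k-1}\|\le C_0+o(1)$ and
$$F(w_{k-1})-F(w_k)=\Gamma(w_{k-1})-\chi(R(w_{k-1}))+o(1).$$
The right side lies between $2g-o(1)$ and $C_0+o(1)$, which closes the induction.

In particular, $T'=O(b)<n$, so $T=T'$. As in Lemma 5, $\Gamma(w_k)=\theta(R(w_k))+o(1)$ for $k\le T$. Thus the risk decreases in each epoch by $(\theta-\chi+o(1))/b$, with $\theta$ and $\chi$ evaluated at the current risk. The Riemann sum argument of Appendix B.4 gives the stated formula. ∎
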